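# The tail of the score governs the convergence of Metropolis-adjusted Langevin algorithms

Claude

*Autonomous unpublished manuscript*

We study how much of the exponential convergence of the Langevin diffusion survives in the Metropolis-adjusted Langevin algorithm (MALA). For every positive, differentiable, log-concave density $\pi$ on $\mathbb R^k$, and for many others, we prove that three properties are equivalent: MALA has a polynomial rate for all small step sizes; it has a central limit theorem for bounded functions for all small step sizes; and the score $\nabla\log\pi$ is sub-Gaussian under $\pi$. The error after $n$ steps of size $h$ is governed by the probability that $|\nabla\log\pi|^2$ exceeds a multiple of $\log n$. For bounded targets with tails lighter than Gaussian the multiple is exactly $8/h$, and there is never a polynomial rate. For the standard hierarchical normal model the error has exact order $(\log n)^{-1/2}$.

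The lower bounds extend to the no-U-turn sampler and, for steep light tails, to Hamiltonian Monte Carlo. We also show what replaces the central limit theorem. Along a set of run lengths, of logarithmic density one in our examples, the error of an ergodic average is deterministic to first order, and the usual confidence intervals have coverage tending to zero.

*Keywords:* central limit theorem; Hamiltonian Monte Carlo; hierarchical models; Langevin algorithms; Markov chain Monte Carlo; subgeometric ergodicity; weak Poincaré inequalities

## 1. Langevin algorithms beyond geometric ergodicity

### 1.1. RATES OF CONVERGENCE AND CENTRAL LIMIT THEOREMS

Gradient-based samplers discretize a continuous-time process and remove the discretization error by a Metropolis step. Roberts and Tweedie (1996) discovered that this can destroy exponential convergence. They showed that MALA is not geometrically ergodic when the gradient of $\log\pi$ grows too quickly, nor for a simple Bayesian posterior which they regarded as typical of hierarchical models. One reason they gave for wanting geometric ergodicity was that it supplies central limit theorems.

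The loss of a geometric rate need not be serious, since a good polynomial rate also supplies them. The practical questions are how much is lost, and when the error bars remain valid. We address both here.

Later work has mostly concerned geometric ergodicity itself. Durmus and Moulines (2022) prove it for smooth targets with Lipschitz gradient and convexity at infinity. Livingstone *et al.* (2019) and Gruffaz *et al.* (2026) extend the negative results to Hamiltonian Monte Carlo (HMC) and the no-U-turn sampler (NUTS). For light tails, Bou-Rabee and Hairer (2013) show that MALA converges geometrically up to an error which is very small in the step size; this leaves open the rate at a fixed step size.

The closest predecessor is Roberts (1999), who showed that long holding times can rule out a central limit theorem and gave a specific MALA example. General tools for subgeometric bounds are developed by Andrieu *et al.* (2022) and Brešar *et al.* (2025), the latter listing MALA and HMC as prospective applications. The bias of HMC in hierarchical models is documented empirically by Betancourt and Girolami (2015). We know of no earlier determination of the rates below, or of the criterion in Theorem 4.2.

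### 1.2. THE DIFFUSION, THE SCORE AND MALA

Let $\pi$ be a probability density which is positive and continuously differentiable on an open set $\mathsf X\subset\mathbb R^k$ and zero elsewhere. Write $g=\nabla\log\pi$ for the *score*. When $\mathsf X=\mathbb R^k$, we call the diffusion $\mathrm dL_t=\mathrm dW_t+\frac12g(L_t)\mathrm dt$ *exponentially ergodic* if the Poincaré inequality

$$\operatorname{Var}_\pi(f)\le C_{\rm P}\int|\nabla f|^2\,\mathrm d\pi \tag{1}$$

holds for smooth $f$. See Bakry *et al.* (2008) for the relation with drift conditions. The score is *sub-Gaussian* if, for some $\lambda>0$,

$$\int \mathrm e^{\lambda|g|^2}\mathrm d\pi<\infty. \tag{2}$$

We call $\pi$ *light-tailed* if $\int \mathrm e^{\lambda|x|^2}\mathrm d\pi<\infty$ for every $\lambda$.

Fix $h>0$, put $c(x)=x+\frac12hg(x)$, and let $q(x,y)=q_0\exp(-|y-c(x)|^2/2h)$ be the density of $N(c(x),hI_k)$. For $x,y\in\mathsf X$ define

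$$F(x,y)=\pi(x)q(x,y)\wedge\pi(y)q(y,x),\qquad a(x)=\frac1{\pi(x)}\int_{\mathsf X}F(x,y)\,\mathrm dy. \tag{3}$$

MALA moves from $x$ to $y$ with density $F(x,y)/\pi(x)$, and stays at $x$ with probability $1-a(x)$. The function $F$ is symmetric, positive and continuous, so the acceptance rate $a$ is bounded away from zero on compact subsets of $\mathsf X$.

For a kernel $P$ and an initial law $\nu$, set

$$d_n=\sup_A|\nu P^n(A)-\pi(A)|.$$

The initial law may be any law with a bounded density and compact support in $\mathsf X$. For MALA it may also be any point mass. Our results compare $d_n$ with $S(G_n)$, where

$$S(t)=\pi\{|g|>t\},\qquad G_n=(8h^{-1}\log n)^{1/2}. \tag{4}$$

The reason is that noise large enough to cancel a drift of length $\frac12hG_n=(2h\log n)^{1/2}$ occurs about once in $n$ steps.

The general lower bounds use either of two conditions.

**(A)** $\mathsf X=\mathbb R^k$, $\pi$ is bounded, and $-\log\pi(x)+\frac12\kappa|x|^2$ is convex for some $\kappa\ge0$.

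**(B$_i$)** For some $C$ and all $t>0$, $\ \pi\{|x_i|>t,\ |g_i(x)|>t\}\le C\mathrm e^{-t^2/C}$.

Every log-concave density with $\mathsf X=\mathbb R^k$ satisfies (A), and also (1) (Bobkov 1999). Condition (B$_i$) holds, for instance, if the coordinate $x_i$ has Gaussian tails. Under (1) and either (A) or all the (B$_i$), Theorem 4.2 shows that (2) is necessary and sufficient both for polynomial rates and for central limit theorems at small step sizes.

Throughout, $\delta\in(0,1)$ and $K>0$ are arbitrary, and bounds are asserted for all sufficiently large $n$. The constant $C$ may change from line to line. It may depend on $\pi,h,\delta,K$, the sampler and the initial law, but not on $n$ or $t$. We write $\asymp$ for equality up to constant factors.

### 1.3. EXAMPLES

The following rates for MALA are proved in Section 3.4. They hold for every $h>0$ and every starting point.

#### 1.3.1. The classes $\mathscr E(\beta,\gamma)$ and $\mathscr P_m$

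These are the test classes of Roberts and Tweedie (1996). In $\mathscr E(\beta,\gamma)$ we have $k=1$ and $\pi(x)\propto\exp(-\gamma|x|^\beta)$ for large $|x|$. If $\beta>2$, then

$$\log d_n\sim-\gamma\Big(\frac{8\log n}{h\gamma^2\beta^2}\Big)^{\beta/(2\beta-2)}. \tag{5}$$

In $\mathscr P_m$ we have $\pi\propto \mathrm e^{-p}$ for large $|x|$, where $p$ is a polynomial whose leading form $p_m$, of degree $m$, is positive definite. If $m>2$, then

$$\log d_n\sim-\kappa_p\Big(\frac{8\log n}{h}\Big)^{m/(2m-2)},\qquad \kappa_p=\min\{p_m(x):|\nabla p_m(x)|=1\}. \tag{6}$$

Both exponents are less than one, so $d_n$ decays more slowly than every power of $n$.

#### 1.3.2. A normal sample with unknown mean and precision

The Bayesian example of Roberts and Tweedie (1996, Section 4.3.3) is

$$\pi(\mu,\tau)\propto\tau^{\beta_1-1}\exp\{-\tau Q(\mu)-\tfrac12\tau_0(\mu-\mu_0)^2\},\qquad\tau>0. \tag{7}$$

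Here $Q(\mu)=\alpha_0+\frac12\sum_{i\le N}(y_i-\mu)^2$, the constants $\alpha_0,\beta_0,\tau_0$ are positive, and we assume $\beta_1=\beta_0+N/2>1$. We shall find that $d_n\asymp(\log n)^{-\beta_1/2}$.

#### 1.3.3. The hierarchical normal model

Let $y_j\sim N(\theta_j,\sigma_j^2)$ and $\theta_j\sim N(\mu,\mathrm e^{2v})$ for $j\le J$, with the $\sigma_j$ known. Give $\mu$ a $N(0,s^2)$ prior and $\mathrm e^v$ an independent half-Cauchy prior. This is the 'eight schools' model in its centred form, and $\pi$ is the posterior of $(\theta,\mu,v)$. The diffusion is exponentially ergodic, but $d_n\asymp(\log n)^{-1/2}$.

### 1.4. RELATED DISCRETE APPROXIMATIONS

#### 1.4.1. Leapfrog samplers

Let $\mathsf X=\mathbb R^k$. Given $x$ and a momentum $\xi\sim N(0,I_k)$, the leapfrog orbit with step $\sqrt h$ is

$$x^{(0)}=x,\qquad x^{(\pm1)}=c(x)\pm\sqrt h\,\xi,\qquad x^{(j+1)}+x^{(j-1)}=2c(x^{(j)}). \tag{8}$$

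A *leapfrog sampler* moves to a point of this orbit, chosen by any rule, possibly random, which leaves $\pi$ invariant. Reversibility is not required. The class contains MALA, HMC with any fixed or random number of steps, and the slice and multinomial forms of NUTS.

#### 1.4.2. Guarded samplers

Write $a_P(x)=1-P(x,\{x\})$. We call a $\pi$-invariant kernel $P$ *guarded* if, for some constant $M$,

$$a_P(x)\le Ma(x),\qquad x\in\mathsf X. \tag{9}$$

MALA is guarded, and so is NUTS as defined by Hoffman and Gelman (2014, Algorithm 3). Indeed, NUTS stays where it is unless its first leapfrog step passes a divergence test with threshold $\Delta_{\max}$. If that step has energy error $E$, it passes with probability $1\wedge \mathrm e^{\Delta_{\max}-E}$, while MALA accepts the same step with probability $1\wedge \mathrm e^{-E}$. Thus (9) holds with $M=\mathrm e^{\Delta_{\max}}$.

## 2. Upper bounds for MALA

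### 2.1. GENERAL CONVERGENCE RESULTS

In this section $P$ is the MALA kernel, and norms and inner products are those of $L^2(\pi)$. Our first result is a version of the weak Poincaré method of Röckner and Wang (2001) and Andrieu *et al.* (2022).

**Lemma 2.1.** *Let $X,Y$ be random points of $\mathsf X$, and let $0<\rho\le\Lambda$ and $\epsilon\ge0$. Suppose that:*

(a) *$\frac12\mathrm E(u(X)\pm u(Y))^2\ge\rho\|u\|^2$, for both signs and all bounded $u$ with $\pi(u)=0$;*

(b) *there is an event $\Omega$ of probability at least $1-\epsilon$ such that $\Pr(\{(X,Y)\in A\}\cap\Omega)\le\Lambda\iint_AF$ for all Borel sets $A$.*

*Then, for all $u$ with $|u|\le1$ and $\pi(u)=0$,*

$$\max(\|P^nu\|^2,\,d_n)\le C\epsilon/\rho+C\exp\{-n\rho/(C\Lambda)\}, \tag{10}$$

*for every $n$, where $C$ depends only on $\pi$, $h$ and the initial law.*

**Proof.** Put $\zeta=\rho/\Lambda\le1$. We have $\frac12\iint(u(x)\pm u(y))^2F\le\langle u,(I\pm P)u\rangle$. Hence, for $u$ as in the statement,

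$$\|u\|^2\le\zeta^{-1}\langle u,(I\pm P)u\rangle+2\epsilon/\rho.$$

Apply this with the minus sign to $u_+=\frac12(I+P)u$, and with the plus sign to $u_-=\frac12(I-P)u$. Since $P$ is self-adjoint,

$$\|u\|^2\le2\|u_+\|^2+2\|u_-\|^2\le\zeta^{-1}(\|u\|^2-\|Pu\|^2)+8\epsilon/\rho.$$

Iteration gives $\|P^nu\|^2\le8\epsilon/\rho+(1-\zeta)^n$.

If $\nu=\phi\pi$ with $\phi$ bounded, then

$$\nu P^{2n}(A)-\pi(A)=\langle P^n(\phi-1),P^n(\mathbb 1_A-\pi(A))\rangle.$$

The bound on $d_n$ follows from the Cauchy–Schwarz inequality and the monotonicity of $d_n$.

From a point $x$, the chain waits for a geometric time with parameter $a(x)$ and then jumps to an independent point with law

$$\nu_x(\mathrm dy)=\frac{F(x,y)\,\mathrm dy}{a(x)\pi(x)}\le\frac{q_0}{a(x)\pi(x)}\,\pi(\mathrm dy). \tag{11}$$

The wait exceeds $n/2$ with exponentially small probability, and the previous case applies to $\nu_x$. □

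The next bound needs no further assumption on $\pi$.

**Theorem 2.2.** *There is $\eta>0$, depending only on $\delta$ and $h$, such that*

$$d_n\le CS((1-\delta)G_n)+C\pi\{x:|x|>\eta\sqrt{\log n}\ \text{ or }\ \pi(x)>n^\eta\}+Cn^{-K}. \tag{12}$$

**Proof.** Take $X,Y$ independent with law $\pi$, so that $\rho=1$. Let $\Omega$ be the event that both points satisfy $|g(x)|\le(1-\delta)G_n$, $|x|\le\eta\sqrt{\log n}$ and $\pi(x)\le n^\eta$. For two such points,

$$|y-c(x)|\le(1-\delta)\sqrt{2h\log n}+2\eta\sqrt{\log n}.$$

If $\eta\le\delta/2$ is small enough, then $q(x,y)\ge q_0n^{\delta-1}$, and likewise for $q(y,x)$. Thus $F(x,y)\ge q_0n^{\delta/2-1}\pi(x)\pi(y)$, and Lemma 2.1 applies with $\Lambda=n^{1-\delta/2}/q_0$. □

### 2.2. CONDITIONS FOR POLYNOMIAL CONVERGENCE OF MALA

When the diffusion is exponentially ergodic, the second term in (12) can be removed. To do this we compare MALA with the proximal sampler, whose spectral gap is controlled by (1).

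**Theorem 2.3.** *If $\mathsf X=\mathbb R^k$ and (1) holds, then*

$$d_n\le C(\log n)^2\int_{\{|g|>(1-\delta)G_n\}}|g|\,\mathrm d\pi+Cn^{-K}. \tag{13}$$

**Proof.** Put $G=(1-\delta)G_n$, $\bar g=|g|\mathbb 1\{|g|>G\}$ and $r=\eta/\log n$. Let $\xi,\xi'$ be independent standard normal vectors. Choose the constant $\eta$ so small that

$$\Pr\{r|\xi+\xi'|>1/(2G)\}\le n^{-K-1}.$$

Let $X\sim\pi$ be independent of these, put $Z=X+r\xi$, and let $Y$ be a conditionally independent copy of $X$ given $Z$. If $\phi_r$ is the $N(0,r^2I_k)$ density and $\pi_r=\pi*\phi_r$, then $(X,Y,Z)$ has density

$$\pi(x)\pi(y)\phi_r(z-x)\phi_r(z-y)/\pi_r(z). \tag{14}$$

By Chen *et al.* (2022, Theorem 4), under (1) the reversible kernel taking $X$ to $Y$ contracts the $\chi^2$-divergence from $\pi$ by the factor $(1+r^2/C_{\rm P})^{-2}$. Its norm on centred functions is therefore at most $(1+r^2/C_{\rm P})^{-1}$. So condition (a) of Lemma 2.1 holds with $\rho=r^2/(C_{\rm P}+r^2)\asymp(\log n)^{-2}$.

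We next show that $\pi_r(Z)$ is rarely much smaller than $\pi(X)$. Fix $w$ with $|w|\le1/(2G)$. Let $\sigma$ be the first $t\in[0,1]$ at which $\pi(X+tw)=\pi(X)/\mathrm e$, with $\sigma=1$ if there is none. If $\pi(X+w)<\pi(X)/\mathrm e$, then

$$1\le|w|\int_0^\sigma|g(X+tw)|\,\mathrm dt\le\frac12+\frac1{2G}\int_0^\sigma\bar g(X+tw)\,\mathrm dt.$$

On $\{t<\sigma\}$ we have $\pi(X)\le \mathrm e\,\pi(X+tw)$, so a translation gives $\mathrm E[\bar g(X+tw);t<\sigma]\le \mathrm e\,\pi(\bar g)$. By Markov's inequality,

$$\Pr\{\pi(X+w)<\pi(X)/\mathrm e\}\le \mathrm e\,\pi(\bar g)/G. \tag{15}$$

Now $\pi_r(Z)=\mathrm E[\pi(Z+r\xi')\mid X,Z]$. If $\pi(X)>2\mathrm e\,\pi_r(Z)$, then the event $\pi(Z+r\xi')<\pi(X)/\mathrm e$ has conditional probability at least $\frac12$. Using (15) with $w=r(\xi+\xi')$, we obtain

$$\Pr\{\pi(X)>2\mathrm e\,\pi_r(Z)\}\le2\mathrm e\,\pi(\bar g)/G+2n^{-K-1}.$$

Let $\Omega$ be the event that both $V=X$ and $V=Y$ satisfy

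$$|g(V)|\le G,\qquad|V-Z|\le1,\qquad\pi(V)\le2\mathrm e\,\pi_r(Z).$$

Since $(Y,Z)$ has the same law as $(X,Z)$, the complement of $\Omega$ has probability $\epsilon\le C\pi(\bar g)+Cn^{-K-1}$.

By (14), the density of $(X,Y)$ on $\Omega$ is at most $Cr^{-k}(\pi(x)\wedge\pi(y))$. It is carried by pairs with $|x-y|\le2$ and $|g(x)|,|g(y)|\le G$. For these pairs,

$$q(x,y)\wedge q(y,x)\ge q_0\exp\{-(2+\tfrac12hG)^2/2h\}\ge n^{\delta-1}.$$

So condition (b) holds with $\Lambda=C(\log n)^kn^{1-\delta}$, and (10) gives (13). □

Write $\bar f_n=n^{-1}\sum_{i<n}f(X_i)$ for the ergodic average. We say that the *central limit theorem holds* if $\sqrt n(\bar f_n-\pi(f))$ has a centred normal limit for every bounded measurable $f$.

**Corollary 2.4.** *If $\mathsf X=\mathbb R^k$ and (1) and (2) hold, then $d_n=O(n^{-\alpha})$ for every $\alpha<8\lambda/h$. If $h<8\lambda$, the central limit theorem holds.*

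**Proof.** The integral in (13) is at most $CG\mathrm e^{-\lambda G^2}$, with $G=(1-\delta)G_n$. This gives the rate.

By (10), the same rate holds for $\|P^nu\|^2$ when $u$ is bounded and centred. If $h<8\lambda$, then $\sum_n|\langle u,P^nu\rangle|\le\sum_n\|P^{\lfloor n/2\rfloor}u\|^2<\infty$. For a stationary, reversible, ergodic chain, summable covariances imply the central limit theorem (Kipnis and Varadhan 1986). It extends to our initial laws because $f$ is bounded and $d_n\to0$. □

For example, suppose that $-\nabla^2\log\pi\le HI_k$. Integrating $\pi(x+w)\ge\pi(x)\exp(g(x)\cdot w-\frac12H|w|^2)$ over $x$ gives the known bound $\pi(\mathrm e^{g\cdot w})\le \mathrm e^{H|w|^2/2}$ (see Negrea 2022). Hence (2) holds for all $\lambda<1/(2H)$. Under (1), MALA then has a central limit theorem for every $h<4/H$, with no condition on convexity or third derivatives.

## 3. Lower bounds

### 3.1. THE TRAPPED MASS

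For MALA define

$$\Theta(t)=\int(1-ta)_+\,\mathrm d\pi=\sup_T\Big\{\pi(T)-t\int_Ta\,\mathrm d\pi\Big\}, \tag{16}$$

where $T$ ranges over Borel sets. Roughly, this is the mass of the states at which the chain is held for longer than $t$. We write $\Theta_h$ to show the step size, and $\Theta_P$ when $a$ is replaced by $a_P$. The next lemma is a conductance argument in the manner of Lawler and Sokal (1988).

**Lemma 3.1.** *For MALA and for every guarded sampler, $d_n\ge\Theta(Cn)-Cn^{-K}$.*

**Proof.** For any $\pi$-invariant $P$, the stationary probability of entering a set $T$ in one step equals that of leaving it. So if $\nu\le M\pi$,

$$\nu P^n(T)\le\nu(T)+Mn\int_Ta_P\,\mathrm d\pi. \tag{17}$$

If $\nu$ has a bounded density and compact support, then $\nu(T)\le C\int_Ta\,\mathrm d\pi$, since $a$ is bounded below on that support. The result follows from (9), (16) and $d_n\ge\pi(T)-\nu P^n(T)$.

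For MALA started at $x$, we may assume that $x\notin T$. By (11) and (17) it suffices to prove that

$$\nu_x(T)\le Cn\int_Ta\,\mathrm d\pi+Cn^{-K}.$$

Let $D=\{y:|y|\vee|c(y)|\le C_1\sqrt{\log n}\}$. The two bounds on $F$ in (3) give $\nu_x(D^{\rm c})\le Cn^{-K}$ when $C_1$ is large.

Let $y\in D$, and let $z$ lie in a fixed closed ball about $x$ contained in $\mathsf X$. Replacing $x$ by $z$ changes the logarithms of $\pi(x)$, $q(x,y)$ and $q(y,x)$ by $O(\sqrt{\log n})$. Hence $F(x,y)\le CnF(z,y)$. Integrating over $z$ gives $F(x,y)\le Cn\,a(y)\pi(y)$ on $D$, as required. □

### 3.2. CONDITIONS FOR NON-POLYNOMIAL CONVERGENCE

A large score need not force a small acceptance rate, because the candidate may land at a point whose drift leads straight back. Conditions (A) and (B$_i$) control this possibility in different ways.

**Theorem 3.2.** (a) *If* (B$_i$) *holds, then for every $h>0$,*

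$$\Theta_h(n)\ge\pi\{|g_i|>C\sqrt{\log n}\}-Cn^{-K}.$$

(b) *If* (A) *and (1) hold, and $h_1<h_2$ satisfy $\kappa(h_2-h_1)<4$, then*

$$\Theta_{h_1}(n)+\Theta_{h_2}(n)\ge S(C\sqrt{\log n})-Cn^{-K}.$$

**Proof.** Let $t\ge1$. Call $(x,y)$ *plausible* if $|y-c(x)|\le t$ and $|x-c(y)|\le t$. By (3), the remaining pairs have $F$-mass at most $C\mathrm e^{-t^2/C}$. A plausible pair satisfies

$$|y-x-\tfrac12hg(x)|\le t,\qquad|g(x)+g(y)|\le4t/h. \tag{18}$$

Note also that both marginals of $F$ equal $a\pi\le\pi$.

For (a), let $T=\{|g_i|>(1+6/h)t\}$. If $x\in T$ and $(x,y)$ is plausible, then (18) gives $|g_i(y)|>t$ and $|y_i-x_i|>2t$. So at least one of $x,y$ lies in the set appearing in (B$_i$). Therefore $\int_Ta\,\mathrm d\pi\le C\mathrm e^{-t^2/C}$. Take $t$ to be a large multiple of $\sqrt{\log n}$ and use (16).

For (b), put $U=-\log\pi$. Inequality (1) implies that $|x|$ has an exponential moment (Gromov and Milman 1983). By the Cauchy–Schwarz inequality $\int\pi^{1/2}\mathrm dx<\infty$, and so $\pi\{U>t^2\}\le C\mathrm e^{-t^2/2}$.

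Call $y$ a *partner* of $x$ if $(x,y)$ is plausible and $U(y)\le t^2$. Let $T_j$ be the set of points with no partner at step size $h_j$; it is Borel, since its complement is $\sigma$-compact. At that step size $\int_{T_j}a\,\mathrm d\pi\le C\mathrm e^{-t^2/C}$, so

$$\pi(T_j)\le\Theta_{h_j}(n)+Cn\mathrm e^{-t^2/C}.$$

Suppose that $x\notin T_1\cup T_2$, with partners $y_1,y_2$. Write $g=g(x)$ and $\Delta=h_2-h_1$. By (18),

$$y_2-y_1=\tfrac12\Delta\,g+O(t),\qquad\nabla U(y_1)=g+O(t).$$

Condition (A) now gives

$$\begin{aligned}t^2-\inf U\ \ge\ U(y_2)-U(y_1)&\ge\nabla U(y_1)\cdot(y_2-y_1)-\tfrac12\kappa|y_2-y_1|^2\\&\ge\tfrac12\Delta(1-\tfrac14\kappa\Delta)|g|^2-C(t|g|+t^2).\end{aligned}$$

Hence $|g(x)|\le Ct$. Thus $S(Ct)\le\pi(T_1)+\pi(T_2)$, and we choose $t$ as before. □

### 3.3. THE EXACT RATE FOR LIGHT TAILS

For light tails the threshold $G_n$ is sharp, and longer trajectories do not move it. For leapfrog samplers we assume that

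$$|c(x)|\ge|x|\quad\text{for all sufficiently large }|x|. \tag{19}$$

This follows from the condition $\liminf|g(x)|/|x|>4/h$ in Theorem 4.2 of Roberts and Tweedie (1996).

**Theorem 3.3.** *Let $\mathsf X=\mathbb R^k$ and let $\pi$ be light-tailed. Let $P$ be MALA or, if (19) holds, any leapfrog sampler.*

(a) *Both $d_n$ and $\Theta_P(n)$ are at least $\frac12S((1+\delta)G_n)-Cn^{-K}$.*

(b) *If $P$ is MALA and $\pi$ is bounded, then $d_n\le CS((1-\delta)G_n)+Cn^{-K}$.*

(c) *The score is not sub-Gaussian, and $\limsup_n n^\alpha d_n=\infty$ for every $\alpha>0$.*

**Proof.** For (a), let $T=\{|g|>(1+\delta)G_n\}$ and $R=\eta\sqrt{\log n}$, where $0<\eta<\frac14\delta\sqrt{2h}$. Suppose that $x\in T$, $|x|\le R$ and $|\xi|\le(1+\frac12\delta)\sqrt{2\log n}$. Then, in (8),

$$|x^{(\pm1)}|\ge\tfrac12\delta\sqrt{2h\log n}-R>R\ge|x^{(0)}|.$$

Under (19), if $|x^{(j)}|>R$ and $|x^{(j)}|\ge|x^{(j-1)}|$, then

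$$|x^{(j+1)}|\ge2|c(x^{(j)})|-|x^{(j-1)}|\ge|x^{(j)}|.$$

The same induction runs backwards, so $|x^{(j)}|>R$ for all $j\ne0$. For MALA only $x^{(1)}$ matters. In either case, any move ends outside the ball of radius $R$.

In stationarity, the initial and final positions each lie outside this ball with probability at most $Cn^{-K-1}$. The momentum is independent of $x$, and violates its bound with probability at most $Cn^{-1-\delta}$. Therefore

$$\int_Ta_P\,\mathrm d\pi\le Cn^{-1-\delta}\pi(T)+Cn^{-K-1}.$$

This gives the bound on $\Theta_P$. For MALA, the bound on $d_n$ follows from Lemma 3.1 and (16). For other leapfrog samplers it follows from (17), since $\nu(T)=0$ for large $n$.

Part (b) is immediate from Theorem 2.2.

For (c), let $\varphi(t)=\log\int \mathrm e^{tx_1}\mathrm d\pi$ and $\pi^{(t)}=\mathrm e^{tx_1-\varphi(t)}\pi$. Light tails imply that $\varphi(t)=o(t^2)$. Suppose that (2) holds. Then $\partial_1\pi^{(t)}=(t+g_1)\pi^{(t)}$ is integrable, so its integral vanishes and $\pi^{(t)}(g_1)=-t$. The Jensen and Cauchy–Schwarz inequalities give

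$$\mathrm e^{\lambda t^2/2}\le\pi^{(t)}(\mathrm e^{\lambda|g|^2/2})\le \mathrm e^{\varphi(2t)/2-\varphi(t)}\,\pi(\mathrm e^{\lambda|g|^2})^{1/2}=\mathrm e^{o(t^2)},$$

which is a contradiction. Finally, a polynomial bound on $d_n$ would give one on $S((1+\delta)G_n)$ by (a), and this would imply (2). □

For initial laws with a density, the proof of Lemma 2.1 applies to any reversible kernel which dominates a positive multiple of the MALA kernel. So (b) also holds for HMC with an independently randomized number of steps which equals one with positive probability.

### 3.4. EXAMPLES

#### 3.4.1. The classes $\mathscr E(\beta,\gamma)$ and $\mathscr P_m$

For $\beta>2$ and $m>2$ these densities are bounded and light-tailed, and satisfy (19) for every $h$. In the first class $|g|=\gamma\beta|x|^{\beta-1}$ for large $|x|$, so $\log S(t)\sim-\gamma(t/\gamma\beta)^{\beta/(\beta-1)}$.

In the second class $x\cdot\nabla p_m=mp_m>0$ for $x\neq0$. Hence $p\sim p_m$ and $|g|\sim|\nabla p_m|$ at infinity. The substitution $x=t^{1/(m-1)}y$ and Laplace's principle give $\log S(t)\sim-\kappa_pt^{m/(m-1)}$.

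Letting $\delta\downarrow0$ in Theorem 3.3 proves (5) and (6). The corresponding lower bounds hold for HMC and NUTS with the same constants.

#### 3.4.2. Targets which are not light-tailed

Roberts and Tweedie (1996) also consider $\pi\propto \mathrm e^{-p}$ with $p(z,y)=z^2+z^2y^2+y^2$. Both coordinates have Gaussian tails. Since $|g|\le C(1+p)$, we have $S(t)\le C\mathrm e^{-t/C}$. On $[s,s+1]\times[1,2]$, for $s\geq1$, we have $|g_y|\ge2s^2$ and $p\le Cs^2$, so $\pi\{|g_y|>t\}\ge \mathrm e^{-Ct}$ for large $t$. Theorems 2.2 and 3.2(a) give

$$-\log d_n\asymp\sqrt{\log n}.$$

The same rate holds for the log-concave density $\pi(x)\propto\exp(\beta x-\mathrm e^x)$, $\beta>0$, which is the posterior of a Poisson log-mean. Here $g=\beta-\mathrm e^x$, and $\mathrm e^x$ has a gamma law. Condition (B$_1$) holds because, for $t>\beta$, the set in question lies in $\{x>t\}$.

#### 3.4.3. A normal sample with unknown mean and precision

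Under (7), the variable $V=\tau Q(\mu)$ has the $\Gamma(\beta_1,1)$ law and is independent of $\mu$, which has Gaussian tails. The score is

$$g_\tau=Q(\mu)\Big(\frac{\beta_1-1}{V}-1\Big),\qquad g_\mu=-V\frac{Q'(\mu)}{Q(\mu)}-\tau_0(\mu-\mu_0).$$

Since $Q\ge\alpha_0$, $Q$ has all moments and $Q'/Q$ is bounded, both $\pi\{|g_\tau|>t\}$ and $S(t)$ have exact order $t^{-\beta_1}$.

For large $t$, the conditions $\tau>t$ and $|g_\tau|>t$ force $Q>t$, and so $V>t^2$. Thus (B$_\tau$) holds. The density is bounded and has exponential tails, so the second term in (12) is negligible. Theorems 2.2 and 3.2(a) give $d_n\asymp(\log n)^{-\beta_1/2}$.

#### 3.4.4. The hierarchical normal model

Put $z_j=\mathrm e^{-v}(\theta_j-\mu)$. Under the prior, $z$ is standard normal and independent of $(\mu,v)$. The prior density of $v$ has order $\mathrm e^{-|v|}$ and a bounded logarithmic derivative. The score is

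$$g_{\theta_j}=-\mathrm e^{-v}z_j+\frac{y_j-\theta_j}{\sigma_j^2},\qquad g_\mu=\mathrm e^{-v}\sum_jz_j-\frac\mu{s^2},\qquad g_v=|z|^2+O(1).$$

The likelihood is at most $C\mathrm e^{-|\theta|^2/C}$. So under $\pi$ the variables $\theta,\mu,z$ have Gaussian tails, $v$ has exponential tails, and $S(t)\le C/t$. In particular (B$_{\theta_1}$) holds.

For large $t$, the event $\{|\mu|\le1,\ z\in[1,2]^J,\ \mathrm e^{-v}\ge2t\}$ has prior probability of order $1/t$. On it, the likelihood is bounded below and $|g_{\theta_1}|>t$. Hence $\pi\{|g_{\theta_1}|>t\}\ge1/(Ct)$.

Since $\pi(x)\le C\mathrm e^{J|v|}$, the second term in (12) is again negligible. We conclude that $d_n\asymp(\log n)^{-1/2}$ for MALA. The lower bound holds for every guarded sampler, including NUTS.

The slow rate is due to the discretization, since (1) holds here. To see this, note three facts. Given $v$, the vector $(\theta,\mu)$ is Gaussian with uniformly bounded covariance. The posterior density of $v$ is within constant factors of the log-concave function $\mathrm e^v\wedge \mathrm e^{-(J+1)v}$, so it satisfies a Poincaré inequality. Finally, $\operatorname{Var}(g_v\mid v)$ is bounded, because $z$ is conditionally Gaussian with bounded mean and covariance. Now (1) follows by decomposing the variance given $v$ and using

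$$\frac{\mathrm d}{\mathrm dv}\mathrm E[f\mid v]=\mathrm E[\partial_vf\mid v]+\operatorname{Cov}(f,g_v\mid v).$$

## 4. Ergodic averages

### 4.1. A DETERMINISTIC ERROR

We now show that slow convergence also affects the estimates obtained from a typical run. The run misses the trapped mass, and so overweights everything else by a nearly constant factor. The mechanism is that of the unfavourable 'fair' game of Feller (1945).

**Theorem 4.1.** *Let $P$ be Harris recurrent with invariant law $\pi$. Let $B$ be a set with $\pi(B)>0$ on which $P(x,\cdot)\ge\eta\nu_0$, for some $\eta>0$ and some non-atomic law $\nu_0$. Suppose that*

$$\limsup_{n\to\infty}\frac{\log\Theta_P(n)}{\log n}=0. \tag{20}$$

*Then there are numbers $\varepsilon_n\ge\Theta_P(n)$ decreasing to zero, and an infinite set $\mathcal N$ of integers, with the following properties. Along $\mathcal N$ we have $\varepsilon_n=n^{-o(1)}$ and, for every initial law and every bounded $f$ vanishing outside $B$,*

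$$\frac1{n\varepsilon_n}\max_{j\le n}\Big|\sum_{i<j}f(X_i)-j(1+\varepsilon_n)\pi(f)\Big|\to0\quad\text{in probability}. \tag{21}$$

*If the upper limit in (20) is a limit, then $\mathcal N$ can be chosen to have logarithmic density one; that is, $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$.*

**Proof.** We use the splitting construction of Nummelin (1984). At each visit to $B$, with probability $\eta$, the next state is drawn from $\nu_0$ and begins a new tour. The tours are independent and identically distributed, and their length $\tau$ has a finite mean $\bar\tau$. The sum of $f$ over a tour has mean $\bar\tau\pi(f)$. It has finite variance, since the number of visits to $B$ in a tour is geometric. The segment before the first tour is almost surely finite and may be ignored.

Put

$$\ell(t)=\frac{\mathrm E(\tau-t)_+}{\bar\tau},\qquad I(t)=\int_0^t\ell(s)\,\mathrm ds,\qquad\psi(t)=1-\frac{t\ell(t)}{I(t)}\in[0,1].$$

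In stationarity, $\ell(n)$ is the probability that no tour begins at times $1,\dots,n$. Since $\nu_0$ is non-atomic, a new tour requires a move. Hence

$$\ell(n)\ge\int(1-a_P)^n\mathrm d\pi\ge\Theta_P(n)>0.$$

For real $n\ge1$, let $b_n$ solve $b=n\ell(b)$, and put $\varepsilon_n=\ell(b_n)=b_n/n$. Then $b_n\uparrow\infty$ and $\varepsilon_n\downarrow0$. Since $b_n\le n$, we have $\varepsilon_n\ge\Theta_P(n)$ for integer $n$.

We first construct $\mathcal N$. We have

$$\psi(t)\,\mathrm d\log t=\mathrm d\log(t/I(t)),\qquad1\le t/I(t)\le1/\ell(t).$$

Also $\log n=\log b_n+\log(1/\varepsilon_n)$, and both terms increase with $n$. It follows that

$$\int_1^N\psi(b_n)\,\mathrm d\log n\le2\log(1/\varepsilon_N).$$

Between $n$ and $n+1$, each of $b_n$, $\varepsilon_n$ and $I(b_n)$ changes by a factor of at most $1+1/n$, so $\psi(b_n)$ changes by $O(1/n)$. Therefore

$$\sum_{n\le N}\frac{\psi(b_n)}n\le2\log\frac1{\Theta_P(N)}+C. \tag{22}$$

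By (20), the right-hand side is $o(\log N)$ along a sequence of values of $N$. For each of these, choose an integer $n\in[\sqrt N,N]$ minimizing $\psi(b_n)$, and let $\mathcal N$ be the set of chosen integers. Along $\mathcal N$ we have $\psi(b_n)\to0$ and $\varepsilon_n\ge\Theta_P(N)=n^{-o(1)}$.

If (20) is a limit, then (22) is $o(\log N)$ for all $N$. Each set $\{n:\psi(b_n)>1/j\}$ then has logarithmic density zero. A diagonal argument gives a set $\mathcal N$ of logarithmic density one along which $\psi(b_n)\to0$.

Now let $n\to\infty$ in $\mathcal N$. Since $\bar\tau\ell'(t)=-\Pr(\tau>t)$ almost everywhere, integration by parts gives

$$\mathrm E(\tau\wedge b_n)=\bar\tau(1-\varepsilon_n),\qquad\frac n{b_n^2}\,\mathrm E(\tau\wedge b_n)^2=\frac{2\bar\tau\,\psi(b_n)}{1-\psi(b_n)}\to0.$$

By Markov's inequality, with probability tending to one none of the first $n+1$ tours is longer than $b_n$. Kolmogorov's inequality for the truncated lengths then gives

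$$\max_{m\le n+1}|\tau_1+\dots+\tau_m-m\bar\tau(1-\varepsilon_n)|=o_{\rm p}(b_n).$$

Let $m_j\le j$ be the number of tours completed by time $j$. Since $n\varepsilon_n^2=o(b_n)$, we obtain, uniformly in $j\le n$,

$$\bar\tau m_j=j(1+\varepsilon_n)+o_{\rm p}(b_n).$$

Apply Kolmogorov's inequality again, to the tour sums of $f$, and bound the incomplete tour by the largest tour sum of $|f|$. This gives $\sum_{i<j}f(X_i)=\bar\tau m_j\pi(f)+O_{\rm p}(\sqrt n)$ uniformly in $j\le n$. Along $\mathcal N$ we have $\sqrt n=o(b_n)$, and (21) follows. □

MALA is Harris recurrent (Tierney 1994, Corollary 2). Since $F$ is positive and continuous, any compact $B\subset\mathsf X$ of positive measure may be used. The lower bounds in Section 3.4 are bounds on $\Theta$, so (20) holds as a limit in all of those examples.

Suppose that $\pi(f)\ne0$, and that we estimate it from a fixed number of independent runs, or of equal batches within one run. By (21), every estimate equals $\pi(f)(1+\varepsilon_n+o_{\rm p}(\varepsilon_n))$. Their spread is thus negligible compared with their common error. Any interval centred at their mean, with width a fixed multiple of their standard deviation, covers $\pi(f)$ with probability tending to zero along $\mathcal N$.

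### 4.2. A NECESSARY AND SUFFICIENT CONDITION

**Theorem 4.2.** *Let $\mathsf X=\mathbb R^k$ and let the Langevin diffusion be exponentially ergodic. Suppose that* (A) *holds, or that* (B$_i$) *holds for every $i$. These hypotheses are satisfied whenever $\pi$ is log-concave. Then the following are equivalent:*

(a) *the score is sub-Gaussian;*

(b) *for every sufficiently small $h$, MALA satisfies $d_n=O(n^{-\alpha})$ for some $\alpha>0$;*

(c) *for every sufficiently small $h$, the central limit theorem holds for MALA.*

*If* (a) *fails, then MALA satisfies the conclusions of Theorem 4.1, and every guarded sampler has $\limsup_n n^\alpha d_n=\infty$ for all $\alpha>0$. This is so for every $h$ under the conditions* (B$_i$)*, and for all but at most one $h\in(0,4/\kappa)$ under* (A)*, where $4/0=\infty$.*

**Proof.** Corollary 2.4 shows that (a) implies (b) and (c).

Call $h$ *good* if $\Theta_h(n)=O(n^{-\alpha})$ for some $\alpha>0$. Suppose that there is one good step size and all the (B$_i$) hold, or that there are two good step sizes in $(0,4/\kappa)$ and (A) holds. Theorem 3.2 then gives $S(C\sqrt{\log n})=O(n^{-\alpha})$ for some $\alpha>0$, and this implies (a).

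So if (a) fails, (20) holds for MALA at all the stated step sizes. Lemma 3.1 gives the assertion about $d_n$. Theorem 4.1, with $f$ the indicator of a ball, shows that $\sqrt n(\bar f_n-\pi(f))\to\infty$ in probability along $\mathcal N$. Thus (b) and (c) both fail. □

## 5. Concluding remarks

Our results are asymptotic in $n$, with the target and step size fixed, and the time at which they become visible depends on the model. For $\pi\propto\exp(-x^4)$, the expression given by (5) exceeds $n^{-1/2}$ only when $\log n>2/h^2$. This is consistent with the good behaviour found by Bou-Rabee and Hairer (2013).

A small step gives much less protection in the hierarchical model. For $h\le1$ and an initial law with a density, (17) and the proof of Theorem 3.2(a) give $d_n\ge h/(C\sqrt{\log n})-Cn^{-K}$, with $C$ independent of $h$.

Several questions remain. We have not decided how far (A) and (B$_i$) can be weakened, or whether the exceptional step size in Theorem 4.2 can occur. Nor have we shown that (21) holds along all integers in our examples. For NUTS we have only lower bounds, and outside the light-tailed case these use its divergence test.

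Finally, the proof of Theorem 2.2 does not use the fact that $g$ is a gradient. If $g$ is replaced by a bounded continuous drift, the first term in (12) vanishes for large $n$. So for every bounded light-tailed target on $\mathbb R^k$, the truncated algorithm MALTA of Roberts and Tweedie (1996) converges faster than every power of $n$ and has a central limit theorem. By Theorems 3.3 and 4.1, MALA has neither a polynomial rate nor a central limit theorem for any such target. This supports their recommendation of truncation, with no condition on the shape of the contours of $\pi$.
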